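\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\mathit{diam}}
\DeclareMathOperator{\tr}{tr}

\title{Estimating the Percolation Centrality for All Percolation States\\ through a Single Sample of Shortest-Path Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The percolation centrality of a vertex depends on a graph and on a vector of states that describes a contagion. Known sampling algorithms approximate it for one state vector fixed in advance. We show that one sample can serve all state vectors. For a directed or undirected graph with $n$ vertices and positive edge weights, and for $\epsilon\ge 1/n$, we build a sketch from $\Oh(\epsilon^{-2}\log(n/\delta))$ single-source shortest-path searches. With probability at least $1-\delta$, it gives the centrality (on the scale $[0,1]$) within $\epsilon$ for every vertex and every state vector simultaneously. For \emph{fixed} $\epsilon$ and $\delta$, all centralities of a new state vector are then estimated in $\Oh(n\log n)$ time. Changing one state or querying one vertex takes $\Oh(\log^3 n)$ worst-case time, even against an adversary who knows the sample. For $\epsilon\le 1/300$ and $\delta\le1/2$, we prove that the worst-case number of searches needed for this guarantee is $\Theta(\min\{n,\epsilon^{-2}\log(n/\delta)\})$, and that a sketch needs $\Omega(\min\{n^2,n/\epsilon^2\})$ bits. The lower bounds use unweighted directed graphs.
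\end{abstract}

\section{Introduction}\label{sec:intro}

Centrality measures rank the vertices of a network by the role they play in it. When a disease or a rumor spreads, this role depends on who has already been reached. The \emph{percolation centrality} of Piraveenan, Prokopenko and Hossain (2013) \cite{PPH} accounts for this by giving each vertex $u$ a state $x_u\in[0,1]$. A pair $(s,t)$ has weight $\max\{x_s-x_t,0\}$, and the centrality $p_x(v)\in[0,1]$ is the weighted fraction of shortest paths that pass through $v$ (see Section~\ref{sec:prelim}). As the contagion advances the graph stays the same, but $x$ changes, and the centralities change with it.

Lima, da Silva and Vignatti (2019) \cite{LSV} gave a sampling algorithm for this measure, building on work on betweenness by Riondato and Kornaropoulos \cite{RK} and Riondato and Upfal \cite{RU}. For a given $x$, it samples $\Oh(\epsilon^{-2}\log(\diam(G)/\delta))$ shortest paths and, with probability $1-\delta$, has error at most $\epsilon$ at every vertex. For fixed $\epsilon$ and $\delta$ it takes $\Oh(m\log^2n)$ time on a weighted graph with $m$ edges, and $\Oh((m+n)\log n)$ time on an unweighted one. Refinements appear in \cite{LSV2,Cru}. Cruciani and Pellegrina (2025) \cite{CP} observed that the guarantees in \cite{LSV,LSV2} concern the much smaller quantity $p_x(v)/(n(n-1))$. They obtained error $\epsilon$ for $p_x(v)$ itself by drawing paths from a distribution that depends on $x$. Their sample size involves a variance, an average path length and a likelihood ratio, which they bound under an assumption on the states. This is the best earlier result for percolation centrality that we know of.

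All these guarantees concern a state vector chosen before the sample. They do not cover an intervention, such as vaccination, that reads the estimates and then alters the states. In fact, reweighting a fixed sample of paths cannot work for all states. Take a star and fewer than $(n-1)/2$ sampled paths. Some leaf is an endpoint of none of them. If only that leaf is contaminated, the center has centrality $1$, yet every sampled path has weight $0$.

We show that a different estimator does work for all states. From $\Oh(\epsilon^{-2}\log(n/\delta))$ shortest-path searches made without knowing $x$, where $\epsilon\ge1/n$, we obtain estimates that satisfy
\begin{equation}\label{eq:forall}
\Pr\Big[\,|\tilde p_x(v)-p_x(v)|\le\epsilon\ \text{ for all } v\in V \text{ and all } x\in[0,1]^V\Big]\ge1-\delta
\end{equation}
(Theorem~\ref{thm:main}). The graph may be directed, may have arbitrary positive weights, and may have any number of tied shortest paths. For fixed $\epsilon$ and $\delta$, this strengthens the main theorem of \cite{LSV} within its running time, and each further state vector costs only $\Oh(n\log n)$ time (Corollary~\ref{cor:fixed}). In the same regime, changing a state or querying a vertex takes $\Oh(\log^3n)$ time, and a sparse approximation of the whole centrality vector can be listed in $\Oh(\diam(G)\log^4n)$ time (Theorem~\ref{thm:dynamic}).

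For a single state vector, the same trees achieve the sample size $\Oh(\epsilon^{-2}\log(\diam(G)/\delta))$ for $p_x(v)$ itself, with no assumption on $x$ (Theorem~\ref{thm:single}). In that setting the variance-dependent bound of \cite{CP} can be smaller. For all state vectors, $\log n$ cannot be replaced by $\log\diam(G)$: if $\epsilon\le1/300$ and $\delta\le1/2$, then $\Omega(\min\{n,\epsilon^{-2}\log(n/\delta)\})$ searches are necessary on directed graphs of constant diameter (Theorem~\ref{thm:lbsearch}). If moreover $\epsilon\ge n^{-1/2}$ and $\delta$ is fixed, our sketch for unweighted directed graphs has optimal size up to a factor $\Oh(\log^2n)$ (Theorem~\ref{thm:lbspace}).

The proof has two parts. First, splitting the states at their median reduces the problem to approximating, for each $v$, the matrix $(\sigma_{st}(v)/\sigma_{st})_{s,t}$ in spectral norm, together with its row and column sums. Second, we approximate all these matrices from the same sampled rows and columns. This part draws on CUR and skeleton decompositions \cite{DKM,CD}, on ridge leverage score sampling \cite{AM,CMM}, and most directly on Bach's analysis of kernel quadrature \cite{Bach}. Our setting has an additional difficulty. To multiply quickly by a sampled row or column, we replace it by a subtree of a random shortest-path tree, which can add noise as large as the entries. We use the noisy vectors only to choose quadrature weights, and apply these weights to a small submatrix that is known exactly. The noise then costs only a constant factor.

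\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and states the concentration bound behind our sample size.

\subsection{Graphs and Percolation Centrality}

Let $G=(V,E)$ be a simple graph, directed or undirected, with $n\ge4$ vertices, $m$ edges and positive edge weights. We write $d(s,t)$ for the distance from $s$ to $t$, $\sigma_{st}$ for the number of shortest paths from $s$ to $t$, and $\sigma_{st}(v)$ for the number of those having $v$ as an internal vertex. The vertex-diameter $\diam(G)$ is the largest number of vertices on a shortest path. Put
\[
M_v(s,t)=\sigma_{st}(v)/\sigma_{st},
\]
with $M_v(s,t)=0$ if $t$ is not reachable from $s$. The entries of $M_v$ lie in $[0,1]$, and its row $v$ and column $v$ vanish. More precisely,
\begin{equation}\label{eq:core}
M_v(s,t)=\begin{cases}\sigma_{sv}\sigma_{vt}/\sigma_{st}&\text{if } v\notin\{s,t\}\text{ and } d(s,v)+d(v,t)=d(s,t)<\infty,\\ 0&\text{otherwise.}\end{cases}
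\end{equation}

\begin{definition}[Percolation Centrality]
Let $R(a)=\max\{a,0\}$. For $x\in[0,1]^V$ and $v\in V$, let
\[
Z_v=\sum_{s,t\in V\setminus\{v\}}R(x_s-x_t),\qquad p_x(v)=\frac1{Z_v}\sum_{s,t\in V}M_v(s,t)R(x_s-x_t).
\]
If $Z_v=0$, we set $p_x(v)=0$.
\end{definition}

This is the normalization of \cite{CP}. The one in \cite{LSV} divides further by $n(n-1)$, so our error bounds imply the corresponding bounds there.

A \emph{forward search} from $s$ returns the distances, the path counts and the DAG of shortest paths leaving $s$. A \emph{backward search} from $t$ does the same for the paths entering $t$. A search takes $\Oh(m+n\log n)$ time, or $\Oh(m+n)$ in an unweighted graph \cite{Brandes}. As usual in this literature, a number occupies one word and arithmetic has unit cost. We count bits only where we say so. Throughout, $0<\epsilon,\delta\le1$, and
\[
\gamma=\epsilon/60.
\]

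\subsection{Sample Complexity and Regularized Covariance}

We write $a\cdot b$ and $|a|$ for the Euclidean inner product and norm. For vectors with $q$ coordinates we also use the averaged versions $\langle a,b\rangle=(a\cdot b)/q$ and $\|a\|=\langle a,a\rangle^{1/2}$. For a matrix, $\|\cdot\|$ is the operator norm.

\begin{theorem}[see \cite{Minsker}, Theorem 3.1]\label{thm:bernstein}
Let $X_1,\dots,X_k$ be independent symmetric random matrices with $\E X_i=0$ and $\|X_i\|\le U$, and let $W=\sum_i\E X_i^2\ne0$. If $t>0$ and $t^2\ge\|W\|+Ut/3$, then
\[
\Pr\Big[\Big\|\sum_iX_i\Big\|>t\Big]\le14\,\frac{\tr W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Ut/3}\Big).
\]
\end{theorem}

For $0<\zeta\le1$, define
\[
k(\zeta)=\Big\lceil\frac{20}{\gamma^2}\ln\frac{42}{\gamma^2\zeta}\Big\rceil .
\]
The next lemma is of a standard kind \cite{AM,Bach,CMM}. We derive the form that we need.

\begin{lemma}\label{lem:cov}
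Let $\varphi$ be a random vector with $|\varphi|^2\le2$, and let $\varphi_1,\dots,\varphi_k$ be independent copies of it, where $k\ge k(\zeta)$. Put $\Sigma=\E\varphi\varphi^\top$ and $\widehat\Sigma=\frac1k\sum_i\varphi_i\varphi_i^\top$. With probability at least $1-\zeta$,
\[
\widehat\Sigma\preceq\tfrac32\Sigma+\tfrac12\gamma^2I\qquad\text{and}\qquad\Sigma\preceq2\widehat\Sigma+\gamma^2I.
\]
\end{lemma}

\begin{proof}
Let $U=2/\gamma^2$, $w_i=(\Sigma+\gamma^2I)^{-1/2}\varphi_i$ and $\Pi=\E w_iw_i^\top$. Then $|w_i|^2\le U$, $\Pi\preceq I$ and $\tr\Pi\le U$. The matrices $Y_i=w_iw_i^\top-\Pi$ satisfy $\|Y_i\|\le U$ and $\E Y_i^2\preceq U\Pi$.

Form $X_i$ by appending to $Y_i$ a $1\times1$ diagonal block $\pm\sqrt U$ with an independent uniform sign. Then $\|W\|=kU$ and $\tr W/\|W\|\le U+1\le3/\gamma^2$. Since $k\ge10U$, Theorem~\ref{thm:bernstein} applies with $t=k/2$, and gives
\[
\Pr\Big[\Big\|\sum_iY_i\Big\|>\frac k2\Big]\le\frac{42}{\gamma^2}\exp\Big(-\frac{3k\gamma^2}{56}\Big)\le\zeta.
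\]
Outside this event, $\pm(\widehat\Sigma-\Sigma)\preceq\frac12(\Sigma+\gamma^2I)$, which yields both claims.
\end{proof}

\section{Random trees and percolated shortest paths}\label{sec:trees}

We first rewrite the centrality so that the states enter only through sums over vertices and over level sets. Given $x$, let $\mu$ be its $\lceil n/2\rceil$-th smallest entry, and put
\[
y_u=R(x_u-\mu),\qquad z_u=R(\mu-x_u),\qquad \Phi=\sum_u(y_u+z_u),\qquad\Phi_v=\Phi-y_v-z_v.
\]
Let $v^*$ be a vertex maximizing $y_u+z_u=|x_u-\mu|$. Note that $\Phi_v\ge\Phi/2$ for every $v\ne v^*$. Define
\[
L_v=\sum_{s,t}M_v(s,t)(y_s+z_t),\qquad Q_v(y)=\sum_{s,t}M_v(s,t)\min\{y_s,y_t\},
\]
and define $Q_v(z)$ in the same way.

\begin{lemma}\label{lem:median}
For all $x$ and $v$, we have $Z_v\,p_x(v)=L_v-Q_v(y)-Q_v(z)$ and $Z_v\ge n\Phi_v/4$.
\end{lemma}

\begin{proof}
The number $R(x_s-x_t)$ is the length of the interval $\{\theta:x_t\le\theta<x_s\}$. Cutting this interval at $\mu$ gives
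\begin{equation}\label{eq:split}
R(x_s-x_t)=R(y_s-y_t)+R(z_t-z_s).
\end{equation}
The first claim follows from $R(a-b)=a-\min\{a,b\}$. For the second, at least $n/2-1\ge n/4$ vertices $t\ne v$ have $y_t=0$, and at least $n/4$ vertices $s\ne v$ have $z_s=0$. Sum \eqref{eq:split} over $s,t\ne v$.
\end{proof}

\paragraph{Random trees.}
A \emph{random out-tree} from $s$ is obtained as follows. Every vertex $t\ne s$ reachable from $s$ independently chooses a parent $u$ among its predecessors in the shortest-path DAG, with probability $\sigma_{su}/\sigma_{st}$. This rule is known from \cite{GSS,RK}. The probabilities telescope along a path, so the tree path to $t$ is uniform among the shortest paths from $s$ to $t$. A \emph{random in-tree} is a random out-tree in the reversed graph.

Draw $S=(s_1,\dots,s_k)$ and $T=(t_1,\dots,t_k)$ uniformly from $V^k$, then a random out-tree from each $s_i$ and a random in-tree to each $t_j$, all independently. For a vertex $v$, let $r_i^v\in\{0,1\}^V$ indicate the proper descendants of $v$ in the $i$-th out-tree, and let $c_j^v$ do the same in the $j$-th in-tree. The vector is taken to be zero if $v$ is the root or is not in the tree. Then
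\begin{equation}\label{eq:unbiased}
\E[r_i^v\mid s_i]=M_v(s_i,\cdot),\qquad\E[c_j^v\mid t_j]=M_v(\cdot,t_j).
\end{equation}
We omit the superscript when $v$ is fixed.

\paragraph{Estimating a bilinear form.}
Fix $v$. To estimate $a^\top M_vb$, we replace $a$ by weights on $S$ that the sampled columns can hardly tell apart from $a$. We replace $b$ by weights on $T$ in the same manner. For $f\in\RR^V$ write $f|_S=(f(s_i))_{i\le k}$ and $f|_T=(f(t_j))_{j\le k}$. For $a,b\in\RR^V$ and $\alpha,\beta\in\RR^k$, put
\[
e_{a,\alpha}(f)=\langle a,f\rangle-\langle\alpha,f|_S\rangle,\qquad e'_{b,\beta}(f)=\langle b,f\rangle-\langle\beta,f|_T\rangle.
\]

\begin{definition}\label{def:est}
Let $\alpha(a)$ and $\beta(b)$ be the minimizers of
\[
J(\alpha)=\frac1k\sum_je_{a,\alpha}(c_j)^2+\gamma^2\|\alpha\|^2
\quad\text{and}\quad
J'(\beta)=\frac1k\sum_ie'_{b,\beta}(r_i)^2+\gamma^2\|\beta\|^2,
\]
respectively. Define
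\[
\widetilde M_v(a,b)=\frac{n^2}{k^2}\sum_{i,j}\alpha(a)_i\,M_v(s_i,t_j)\,\beta(b)_j.
\]
\end{definition}

With $C_{ji}=c_j(s_i)$, the first minimizer is
\begin{equation}\label{eq:ridge}
\alpha(a)=k\,(C^\top C+\gamma^2k^2I)^{-1}C^\top\big(\langle a,c_j\rangle\big)_{j\le k},
\end{equation}
and the second has the same form. Thus $\widetilde M_v(a,b)$ depends on $a$ and $b$ only through $2k$ sums over sets of descendants. In particular, like $a^\top M_vb$, it does not depend on $a_v$ or $b_v$.

\begin{theorem}\label{thm:bilinear}
Fix $v$ and let $k\ge k(\zeta)$. With probability at least $1-5\zeta$, all $a,b\in\RR^V$ satisfy $\|\alpha(a)\|\le2\|a\|$, $\|\beta(b)\|\le2\|b\|$ and
\[
|\widetilde M_v(a,b)-a^\top M_vb|\le11\gamma n\,|a|\,|b|.
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:cov} five times. None of the five events depends on $a$ or $b$, and we assume that all of them hold. Let $(t,c)$ be a fresh copy of $(t_1,c_1)$, and let $\pi$ be the law of $c$ on $\{0,1\}^V$. For given $a$, $\alpha$ and $S$, write
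\[
P(\alpha)=\E_c\,e_{a,\alpha}(c)^2,\qquad\widehat P(\alpha)=\frac1k\sum_je_{a,\alpha}(c_j)^2.
\]

\emph{Step 1: good weights exist.} This step follows \cite{Bach}. For $s\in V$ let $\varphi_s=(\sqrt{\pi(c)}\,c(s))_{c\in\{0,1\}^V}$, so that $|\varphi_s|\le1$. Apply Lemma~\ref{lem:cov} to $\varphi_{s_1},\dots,\varphi_{s_k}$. Given $a$, set
\[
f=\frac1n\sum_sa_s\varphi_s,\qquad u=(\widehat\Sigma+\gamma^2I)^{-1}f,\qquad q=u\cdot f=u^\top(\widehat\Sigma+\gamma^2I)u.
\]
By Cauchy--Schwarz and the lemma, $q^2\le\|a\|^2u^\top\Sigma u\le2\|a\|^2q$. Hence $q\le2\|a\|^2$.

Let $\alpha^\circ_i=u\cdot\varphi_{s_i}$. Then $\|\alpha^\circ\|^2=u^\top\widehat\Sigma u$. The vector with coordinates $\sqrt{\pi(c)}\,e_{a,\alpha^\circ}(c)$ equals $f-\widehat\Sigma u=\gamma^2u$. Therefore
\begin{equation}\label{eq:oracle}
P(\alpha^\circ)+\gamma^2\|\alpha^\circ\|^2=\gamma^2q\le2\gamma^2\|a\|^2.
\end{equation}

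\emph{Step 2: the computed weights are good.} Condition on $S$, which is independent of the pairs $(t_j,c_j)$. For $f\in[0,1]^V$ let $\psi(f)=(f/\sqrt n,\ f|_S/\sqrt k)$, so that $|\psi(f)|^2\le2$. The vector $(a/\sqrt n,\,-\alpha/\sqrt k)$ has squared Euclidean norm $\|a\|^2+\|\alpha\|^2$, and its inner product with $\psi(f)$ is $e_{a,\alpha}(f)$. Lemma~\ref{lem:cov}, applied to the vectors $\psi(c_j)$, thus gives for all $a$ and $\alpha$
\[
\widehat P(\alpha)\le\tfrac32P(\alpha)+\tfrac12\gamma^2(\|a\|^2+\|\alpha\|^2),\qquad
P(\alpha)\le2\widehat P(\alpha)+\gamma^2(\|a\|^2+\|\alpha\|^2).
\]
From now on let $\alpha=\alpha(a)$. The first inequality and \eqref{eq:oracle} give $J(\alpha)\le J(\alpha^\circ)\le\frac72\gamma^2\|a\|^2$. Together with the second inequality, this yields
\begin{equation}\label{eq:weights}
\|\alpha\|\le2\|a\|,\qquad P(\alpha)\le2J(\alpha)+\gamma^2\|a\|^2\le8\gamma^2\|a\|^2.
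\end{equation}

\emph{Step 3: removing the noise.} Define $h\in\RR^V$ by $h(t)=e_{a,\alpha}(M_v(\cdot,t))$. Hold the sample and $\alpha$ fixed, and average over the fresh pair $(t,c)$ only. Since $e_{a,\alpha}$ is linear, \eqref{eq:unbiased} gives $h(t)=\E[e_{a,\alpha}(c)\mid t]$. By Jensen's inequality, $\|h\|^2\le P(\alpha)\le8\gamma^2\|a\|^2$.

Apply Lemma~\ref{lem:cov} a third time, conditionally on $S$, to the vectors $\psi(M_v(\cdot,t_j))$. Its conclusion holds for all pairs $(a,\alpha)$, so it does not matter that our $\alpha$ depends on $T$. With \eqref{eq:weights} we get
\[
\|h|_T\|^2\le\tfrac32\|h\|^2+\tfrac12\gamma^2(\|a\|^2+\|\alpha\|^2)\le16\gamma^2\|a\|^2.
\]

\emph{Step 4: combining the two sides.} Let $\beta=\beta(b)$ and $h'(s)=e'_{b,\beta}(M_v(s,\cdot))$. Repeat Steps 1 and 2 and the use of Jensen's inequality with rows and columns exchanged. This takes two more applications of the lemma, and gives $\|\beta\|\le2\|b\|$ and $\|h'\|^2\le8\gamma^2\|b\|^2$.

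The term $\frac1{nk}\sum_{s,j}a_sM_v(s,t_j)\beta_j$ appears with opposite signs in $\langle a,h'\rangle$ and $\langle\beta,h|_T\rangle$, so
\[
\frac{a^\top M_vb-\widetilde M_v(a,b)}{n^2}=\langle a,h'\rangle+\langle\beta,h|_T\rangle.
\]
The right side has absolute value at most $(\sqrt8+8)\gamma\|a\|\|b\|\le11\gamma|a||b|/n$.
\end{proof}

\section{Approximation to the percolation centrality for all states}\label{sec:approx}

We estimate the three terms in Lemma~\ref{lem:median} separately. For the first we use
\begin{equation}\label{eq:L}
\widetilde L_v=\frac nk\sum_{i=1}^k\big(c_i^v\cdot y+r_i^v\cdot z\big).
\end{equation}
For the second, order the vertices by decreasing key $(x_u,u)$. Let $y_{(1)}\ge\dots\ge y_{(n)}$ be the values of $y$ in this order, with $y_{(i)}=0$ for $i>n$. Let $g=\lceil\gamma n\rceil$, and let $A_\ell$ consist of the first $g\ell$ vertices, for $0\le\ell\le\lfloor n/g\rfloor$. Put
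\begin{equation}\label{eq:Q}
\widetilde Q_v(y)=\sum_{\ell=1}^{\lfloor n/g\rfloor}\big(y_{(g\ell)}-y_{(g\ell+g)}\big)\,\widetilde M_v(\one_{A_\ell},\one_{A_\ell}).
\end{equation}
This sum has at most $1/\gamma$ terms. Define $\widetilde Q_v(z)$ in the same way, using the increasing order.

\begin{lemma}\label{lem:Q}
If the event of Theorem~\ref{thm:bilinear} holds for $v$, then for every $x$,
\[
|\widetilde Q_v(y)-Q_v(y)|+|\widetilde Q_v(z)-Q_v(z)|\le13\gamma n\Phi_v.
\]
\end{lemma}

\begin{proof}
For $\theta\ge0$, the set $A(\theta)=\{u:y_u>\theta\}$ is an initial segment of the order. Let $A'(\theta)$ be the largest $A_\ell$ contained in it. For $\ell\ge1$, we have $A'(\theta)=A_\ell$ exactly when $y_{(g\ell+g)}\le\theta<y_{(g\ell)}$. Hence
\[
Q_v(y)=\int_0^\infty\one_{A(\theta)}^\top M_v\one_{A(\theta)}\,d\theta,\qquad
\widetilde Q_v(y)=\int_0^\infty\widetilde M_v(\one_{A'(\theta)},\one_{A'(\theta)})\,d\theta.
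\]
Fix $\theta$ and drop it from the notation. We have $|A\setminus A'|\le g-1\le\gamma n$, and row and column $v$ of $M_v$ vanish. Therefore
\[
0\le\one_A^\top M_v\one_A-\one_{A'}^\top M_v\one_{A'}\le2\gamma n\,|A\setminus\{v\}|.
\]
Neither bilinear form depends on coordinate $v$, so Theorem~\ref{thm:bilinear} with $a=b=\one_{A'\setminus\{v\}}$ gives
\[
|\widetilde M_v(\one_{A'},\one_{A'})-\one_{A'}^\top M_v\one_{A'}|\le11\gamma n\,|A\setminus\{v\}|.
\]
Finally, $\int_0^\infty|A(\theta)\setminus\{v\}|\,d\theta=\sum_{u\ne v}y_u$. Add the corresponding bound for $z$.
\end{proof}

\subsection{Algorithm description and analysis}

Algorithm~\ref{alg:sketch} makes all the random choices and never sees the states. Algorithm~\ref{alg:estimate} is deterministic and never sees the graph. The values stored in line 5 of Algorithm~\ref{alg:sketch} determine every entry $M_v(s_i,t_j)$ through \eqref{eq:core}.

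\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{Graph $G$ and sample size $k$.}
\KwResult{A sketch of $G$.}
\For{$i\leftarrow1$ \KwTo $k$}{
draw $s_i$ and $t_i$ independently and uniformly from $V$\;
run a forward search from $s_i$ and a backward search from $t_i$\;
draw and store a random out-tree from $s_i$ and a random in-tree to $t_i$\;
store $d(s_i,u)$, $\sigma_{s_iu}$, $d(u,t_i)$ and $\sigma_{ut_i}$ for all $u\in V$\;
}
number each tree in preorder and store the interval of descendants of each vertex\;
\caption{\textsc{BuildSketch}$(G,k)$}\label{alg:sketch}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{A sketch, the accuracy $\epsilon$, states $x$ and a vertex $v$.}
\KwResult{The estimate $\tilde p_x(v)$.}
compute $\mu$ and $Z_v$; if $Z_v=0$, return $0$\;
form the $k\times k$ matrices $(c_j^v(s_i))$, $(r_i^v(t_j))$ and $(M_v(s_i,t_j))$\;
compute $\widetilde L_v$ by \eqref{eq:L}\;
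compute $\widetilde Q_v(y)$ and $\widetilde Q_v(z)$ by \eqref{eq:ridge} and \eqref{eq:Q}\;
\Return $\big(\widetilde L_v-\widetilde Q_v(y)-\widetilde Q_v(z)\big)/Z_v$\;
\caption{\textsc{EstimatePercolation}$(x,v)$}\label{alg:estimate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $G$ be a directed or undirected graph with positive weights, and run Algorithm~\ref{alg:sketch} with $k=k(\delta/(10n))$, which is $\Oh(\epsilon^{-2}\log(n/\delta))$ for $\epsilon\ge1/n$. With probability at least $1-\delta$, Algorithm~\ref{alg:estimate} satisfies $|\tilde p_x(v)-p_x(v)|\le\epsilon$ simultaneously for all $x\in[0,1]^V$ and all $v\in V$.
\end{theorem}

\begin{proof}
With probability at least $1-\delta/2$, the event of Theorem~\ref{thm:bilinear} holds for every $v$. Next consider the inequalities
\begin{equation}\label{eq:marginals}
\Big|\frac1k\sum_jc_j^v(u)-\frac1n\sum_tM_v(u,t)\Big|\le\gamma,\qquad
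\Big|\frac1k\sum_ir_i^v(u)-\frac1n\sum_sM_v(s,u)\Big|\le\gamma.
\end{equation}
By \eqref{eq:unbiased} and Hoeffding's inequality, they hold for all $u,v\in V$ except with probability at most $4n^2e^{-2k\gamma^2}\le\delta/2$.

Assume that both events hold. Neither refers to the states. Take any $x$ and $v$. If $Z_v=0$, the answer is exact. Otherwise, the left sides in \eqref{eq:marginals} vanish for $u=v$, so
\begin{equation}\label{eq:Lerr}
|\widetilde L_v-L_v|\le\gamma n\Phi_v.
\end{equation}
Lemmas~\ref{lem:median} and~\ref{lem:Q} now give
\[
|\tilde p_x(v)-p_x(v)|\le\frac{14\gamma n\Phi_v}{Z_v}\le56\gamma\le\epsilon.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:time}
With $k$ as in Theorem~\ref{thm:main}, Algorithm~\ref{alg:sketch} takes $\Oh(k(m+n\log n))$ time, or $\Oh(k(m+n))$ if $G$ is unweighted, and the sketch has $\Oh(kn)$ words. Given $x$, the estimates of all vertices can be computed in $\Oh(nk^3)$ time. If $G$ is unweighted and $\epsilon\ge1/n$, then $\Oh(kn\log n)$ bits suffice for the guarantee of Theorem~\ref{thm:main}.
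\end{theorem}

\begin{proof}
There are $2k$ searches, and a tree is drawn from a DAG in $\Oh(m+n)$ time.

Given $x$, sort the states. All values $Z_v$ then follow in linear time by prefix sums, as in \cite[Algorithm 1]{LSV}. We need the sums over descendants, in $2k$ trees, of $y$, $z$ and $\Oh(1/\gamma)$ indicator vectors. These take $\Oh(nk/\gamma)$ time in total. For each $v$, an entry of the three matrices takes constant time, by an interval test or by \eqref{eq:core}. The two inversions take $\Oh(k^3)$ time, and each term of \eqref{eq:Q} takes $\Oh(k^2)$. Since $k\ge\gamma^{-2}\ln n$, the total is $\Oh(nk^3)$.

In an unweighted graph, only the path counts may need more than $\Oh(\log n)$ bits. They are at most $2^n$, so $\Oh(\log n)$ bits store each of them in floating point with relative error at most $\gamma/20$. Each $M_v(s_i,t_j)$ then changes by at most $\gamma/4$. On the event of Theorem~\ref{thm:bilinear}, $\widetilde M_v(a,b)$ changes by at most $\frac\gamma4n^2\|\alpha(a)\|\|\beta(b)\|\le\gamma n|a||b|$. The constant $14$ in the last proof becomes $15$, and the error is at most $60\gamma=\epsilon$.
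\end{proof}

For fixed $\epsilon$ and $\delta$, taking medians over small blocks makes the evaluation faster.

\begin{corollary}\label{cor:fixed}
For fixed $\epsilon$ and $\delta$, a sketch with guarantee \eqref{eq:forall} can be built in $\Oh((m+n\log n)\log n)$ time, or $\Oh((m+n)\log n)$ if $G$ is unweighted, from which the estimates of all vertices for any $x$ are computed in $\Oh(n\log n)$ time.
\end{corollary}

\begin{proof}
Let $k_0=k(1/20)=\Oh(1)$, and let $H$ be the least odd integer with $H\ge8\ln(2n/\delta)$. Run Algorithm~\ref{alg:sketch} with $k=Hk_0$, and divide its iterations into $H$ blocks of size $k_0$. Compute $\widetilde L_v$ from the whole sample. Compute $\widetilde Q_v(y)+\widetilde Q_v(z)$ in each block, and use the median of these $H$ values.

For each $v$, the event of Theorem~\ref{thm:bilinear} holds in each block independently with probability at least $3/4$. By Hoeffding's inequality, it holds in a majority of the blocks except with probability $e^{-H/8}\le\delta/(2n)$. The same majority serves every $x$, so the median has error at most $13\gamma n\Phi_v$ for all $x$. Also, \eqref{eq:marginals} still fails with probability at most $\delta/2$. The error bound follows as before. The evaluation takes $\Oh(n\log n+nHk_0^3)=\Oh(n\log n)$ time.
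\end{proof}

\subsection{Changing the states}

Algorithm~\ref{alg:estimate} reads the states only through order statistics and range sums. Both can be maintained under updates by standard search trees and range trees \cite{BCKO}.

\begin{theorem}\label{thm:dynamic}
Given the sketch of Theorem~\ref{thm:main} and initial states, one can build in $\Oh(kn\log n)$ time and space a data structure with the following worst-case operation times:
\begin{enumerate}
\item change the state of one vertex, in $\Oh(k\log^2n)$ time;
\item estimate the current centrality of one vertex, in $\Oh(k^3)$ time;
\item estimate all current centralities, by listing $\Oh(k\,\diam(G)/\epsilon)$ vertices with their estimates and assigning $0$ to the rest, in $\Oh(k^4\diam(G)/\epsilon)$ time.
\end{enumerate}
With probability at least $1-\delta$, every estimate in every sequence of operations has error at most $\epsilon$. The operations may depend on all the random choices. For fixed $\epsilon$ and $\delta$, the three times are $\Oh(\log^3n)$, $\Oh(\log^3n)$ and $\Oh(\diam(G)\log^4n)$.
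\end{theorem}

\begin{proof}
Keep the keys $(x_u,u)$ in a balanced search tree whose nodes store counts and sums of states. It returns any order statistic, and any sum $\sum_u|x_u-\theta|$, in $\Oh(\log n)$ time. Keep also $Z=\sum_{s,t}R(x_s-x_t)$. The identity $Z=Z_v+\sum_u|x_u-x_v|$ gives $Z_v$. It also lets us update $Z$ when $x_v$ changes, because $Z_v$ does not change.

For each sampled tree, build a static balanced binary tree on the preorder positions. Each of its nodes holds a search tree as above for the vertices in its range. Merging sorted lists builds this in $\Oh(n\log n)$ time and space. Changing a key takes $\Oh(\log^2n)$ time. In the same time we obtain the number and the total state of the vertices in a preorder interval whose keys lie above, or below, a threshold. This proves item 1.

The proper descendants of $v$ form a preorder interval. So each of $c_j^v\cdot y$, $r_i^v\cdot z$, $c_j^v\cdot\one_{A_\ell}$ and $r_i^v\cdot\one_{A_\ell}$ takes one such query, and the same holds for the level sets of $z$. Algorithm~\ref{alg:estimate} therefore runs in $\Oh(k\gamma^{-1}\log^2n+k^3)=\Oh(k^3)$ time. On the event of Theorem~\ref{thm:main}, it is accurate for every state vector, however that vector was reached. This proves item 2.

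For item 3, assume $\Phi>0$, since otherwise all centralities are zero. Give each vertex $u$ the mass $|x_u-\mu|$. In each sampled tree, and for each integer $1\le\ell\le1/\gamma$, mark the first vertex in preorder at which the cumulative mass reaches $\ell\gamma\Phi$, if there is one. Binary search finds a mark in $\Oh(\log^3n)$ time. List $v^*$ and the ancestors of each mark in its tree, and apply item 2 to each listed vertex. This meets the stated bounds.

Every preorder interval of mass at least $\gamma\Phi$ contains a mark. Hence, if $v$ is not listed, its proper descendants in each tree have mass less than $\gamma\Phi\le2\gamma\Phi_v$. Then $\widetilde L_v\le4\gamma n\Phi_v$, and \eqref{eq:Lerr} gives $L_v\le5\gamma n\Phi_v$. Since $Q_v\ge0$, Lemma~\ref{lem:median} yields $p_x(v)\le20\gamma\le\epsilon$.
\end{proof}

\subsection{A single state vector}

When $x$ is fixed in advance, a smaller sample and a plain average suffice. The proof bounds the failure probability of each vertex in proportion to its centrality, an idea taken from \cite{PV,CP}. Splitting at the median removes the likelihood ratio that appears in \cite{CP}.

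\begin{theorem}\label{thm:single}
Fix $x$, let $D\ge\diam(G)$, and run Algorithm~\ref{alg:sketch} with $k\ge64\epsilon^{-2}\ln(12D/\delta)$. In $\Oh(nk+n\log n)$ further time one can compute estimates that, with probability at least $1-\delta$, are within $\epsilon$ of $p_x(v)$ for all $v$.
\end{theorem}

\begin{proof}
Consider only the vertices with $Z_v>0$. Let
\[
X_i(v)=\frac n{4Z_v}\Big(\sum_sc_i^v(s)R(y_s-y_{t_i})+\sum_tr_i^v(t)R(z_t-z_{s_i})\Big),
\]
and output $\frac4k\sum_iX_i(v)$. After sorting, one pass over each tree computes these values. By \eqref{eq:split} and \eqref{eq:unbiased}, $X_i(v)$ has mean $\rho_v=p_x(v)/4$. By Lemma~\ref{lem:median},
\[
0\le X_i(v)\le(c_i^v\cdot y+r_i^v\cdot z)/\Phi_v\le1.
\]
A vertex has at most $D$ ancestors in a tree, and $\Phi_v\ge\Phi/2$ for $v\ne v^*$. Hence $\sum_v\rho_v\le2D+1\le3D$.

Let $Y=\sum_i(X_i(v)-\rho_v)$ and $\lambda=\epsilon/8$. From $e^u\le1+u+u^2$ for $|u|\le1$ and $\operatorname{Var}X_i(v)\le\rho_v$, we get $\E e^{\pm\lambda Y}\le e^{k\lambda^2\rho_v}$. By convexity,
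\[
\E[\cosh(\lambda Y)-1]\le e^{k\lambda^2\rho_v}-1\le\rho_ve^{k\lambda^2}.
\]
If the estimate for $v$ has error above $\epsilon$, then $|Y|\ge2k\lambda$, and so $\cosh(\lambda Y)-1\ge\frac14e^{2k\lambda^2}$. By Markov's inequality this has probability at most $4\rho_ve^{-k\lambda^2}$. The sum over $v$ is at most $12De^{-k\lambda^2}\le\delta$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Both lower bounds use the same unweighted directed graphs. Let $n$ be sufficiently large, $N=\lfloor(n-1)/2\rfloor\ge n/3$, and $1\le K\le N$. For $B\in\{0,1\}^{N\times K}$, the graph $G_B$ has $N$ \emph{sources}, $K$ groups of $w=\lfloor N/K\rfloor\ge n/(6K)$ \emph{targets}, and a \emph{hub} $o$. The remaining vertices are isolated. There is an arc from every source to $o$, and from $o$ to every target. There is an arc from a source $s$ to the targets of group $j$ exactly when $B_{sj}=0$.

Thus $\diam(G_B)\le3$. We have $M_o(s,t)=B_{sj}$ for a source $s$ and a target $t$ in group $j$, and all other entries of $M_o$ vanish.

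\begin{theorem}\label{thm:lbsearch}
Let $\epsilon\le1/300$ and $\delta\le1/2$. Consider a randomized adaptive algorithm that accesses the edges only through forward and backward searches, and then outputs a map $(x,v)\mapsto\tilde p_x(v)$. If it satisfies \eqref{eq:forall} on all unweighted directed $n$-vertex graphs of vertex-diameter at most $3$, then it makes $\Omega(\min\{n,\epsilon^{-2}\log(n/\delta)\})$ searches in the worst case.
\end{theorem}

\begin{proof}
Set
\[
\Lambda=\min\Big\{\ln\frac N{16\delta},\frac N4\Big\},\qquad
q=\Big\lfloor\min\Big\{\frac N2,\frac\Lambda{(100\epsilon)^2}\Big\}\Big\rfloor,\qquad\lambda=\sqrt{\Lambda/q}.
\]
For large $n$ we have $5\le\Lambda\le q$, and so $100\epsilon\le\lambda\le1$. Also $q=\Omega(\min\{n,\epsilon^{-2}\log(n/\delta)\})$. We show that $q$ searches are not enough.

Let $Y$ be a sum of $q$ independent uniform signs. By the Paley--Zygmund inequality,
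\[
\Pr\big[e^{\lambda Y}\ge\tfrac12\cosh^q\lambda\big]\ge\frac{\cosh^{2q}\lambda}{4\cosh^q2\lambda}=\tfrac14(1+\tanh^2\lambda)^{-q}\ge\tfrac14e^{-\Lambda}.
\]
Since $\ln\cosh\lambda\ge0.4\lambda^2$ on $[0,1]$, this event implies $\lambda Y\ge0.4\Lambda-\ln2\ge\Lambda/4$. By symmetry, each of the events $Y\ge q\lambda/4$ and $Y\le-q\lambda/4$ has probability at least $e^{-\Lambda}/4\ge4\delta/N$.

Take $K=2q$ and a uniformly random $B$, and fix the random choices of the algorithm. The result of a search is determined by at most one row or one column of $B$. Reveal that row or column. After at most $q$ searches, reveal further rows and columns until exactly $q$ of each are known. Conditioned on what was revealed, the output is fixed and the remaining entries are independent and uniform.

For an unrevealed row $s$, take $x=\one_{\{s\}}$. Then $p_x(o)=\frac w{n-2}\sum_jB_{sj}$. This is a known number plus $\frac w{2(n-2)}Y_s$, where the $Y_s$ are independent copies of $Y$. Its values on the two tail events differ by at least $wq\lambda/(4n)\ge\lambda/48>2\epsilon$. So the estimate has error above $\epsilon$ throughout one of these events. There are at least $N/2$ unrevealed rows, so all estimates are accurate with probability at most $(1-4\delta/N)^{N/2}\le e^{-2\delta}<1-\delta$. By averaging, \eqref{eq:forall} fails for some $B$.
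\end{proof}

Forward searches from all $n$ vertices determine every $M_v$. Together with Theorem~\ref{thm:main}, this shows that Theorem~\ref{thm:lbsearch} is tight up to a constant factor throughout its range.

The next proof is a packing argument of the kind used for cut sketches \cite{ACK}. Here a sketch is a bit string from which a fixed deterministic procedure computes the estimates, without access to the graph.

\begin{theorem}\label{thm:lbspace}
Let $\epsilon\le1/300$ and $\delta<1$. A sketch satisfying \eqref{eq:forall} on all unweighted directed $n$-vertex graphs needs $\Omega(\min\{n^2,n/\epsilon^2\})$ bits in the worst case.
\end{theorem}

\begin{proof}
Let $K=\lfloor\min\{N,(300\epsilon)^{-2}\}\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $NK/4$ contains at most a fraction $e^{-NK/8}$ of $\{0,1\}^{N\times K}$. A greedy choice therefore gives at least $e^{NK/8}$ matrices at pairwise distance more than $NK/4$. Each of their graphs has a sketch that is accurate for all states. It suffices to show that no sketch is accurate for two of them, $G_B$ and $G_{B'}$.

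Let $\Delta=B-B'$, and let $d_s\le K$ be the number of nonzero entries in its row $s$. For uniform $\xi\in\{-1,1\}^K$, the variable $(\Delta\xi)_s$ has second moment $d_s$ and fourth moment at most $3d_s^2$. H\"older's inequality gives $\E|(\Delta\xi)_s|\ge\sqrt{d_s/3}\ge d_s/\sqrt{3K}$. Summing over $s$, we find sign vectors $\chi$ and $\xi$ with $\chi^\top\Delta\xi\ge N\sqrt K/7$. Their signs split $\Delta$ into four rectangles. The entries in one of these, $I\times J$, have a sum of absolute value at least $N\sqrt K/28$.

Give state $1$ to the sources in $I$ and to the targets in groups outside $J$, and state $0$ to all other vertices. Then $Z_o$ is the same in both graphs, and $0<Z_o\le n^2/4$. In $G_B$ we have $Z_o\,p_x(o)=w\sum_{s\in I,j\in J}B_{sj}$, and likewise in $G_{B'}$. So the two centralities differ by at least
\[
\frac4{n^2}\cdot\frac n{6K}\cdot\frac{n\sqrt K}{84}=\frac1{126\sqrt K}>2\epsilon.\qedhere
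\]
\end{proof}

\section{Conclusion}

One sample of shortest-path trees approximates the percolation centrality of every vertex under every assignment of states. For $\epsilon\le1/300$ and $\delta\le1/2$, the number of searches that this requires is $\Theta(\min\{n,\epsilon^{-2}\log(n/\delta)\})$ in the worst case. For fixed $\epsilon$ and $\delta$, a contagion on a fixed graph can be followed in $\Oh(\log^3n)$ time per change of state or vertex query, after near-linear preprocessing. If the vertex-diameter is polylogarithmic, so is the time to report an approximation of all centralities.

Our results are theoretical: the constants are large, and we report no experiments. It remains open to reduce the cubic dependence of the query time on $k$, and to close the logarithmic gap in the size of the sketch.

\end{document}
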